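# The Threat and Its Execution: The Approximation Curve of Maximum Entropy Blackwell Winners over Convex Policy Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Maximum Entropy Blackwell Winner* (MaxEntBW) of a convex policy class is the policy that fares best when an adversary picks a criterion for each prompt and a KL-regularized comparator from the same class. Zhang et al. (2026) propose to compute it with PROSPER, which replaces the comparator by a closed form. That closed form can leave the class, so the replacement is a relaxation. We determine its cost and whether an efficient algorithm can pay less.

For each fixed regularization strength $\beta>0$ we give an explicit curve $s_\beta$. If the class contains the reference policy and has optimal value $c$, then PROSPER with exact updates approaches value at least $s_\beta(c)$. Improving this curve by a constant is NP-hard for polyhedral classes with a sufficiently large constant number of criteria. This holds even when every criterion is transitive and PROSPER's regression and coverage assumptions are met. The resulting worst-case loss is asymptotic to $1/(8\beta)$ as $\beta\to\infty$ and tends to $1$ as $\beta\to0$. Two criteria already force a loss of order $\min\{1,1/\beta\}$.

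For mixtures of deterministic policies accessed through a classification oracle, beating the same bounds takes exponentially many calls, unconditionally. In that model the unregularized Blackwell Winner takes only polynomially many.

## 1 Introduction

A chess maxim, usually credited to Aron Nimzowitsch, holds that *the threat is stronger than the execution*. A player who cannot calculate which attacks really work must guard against all of them, and so pays for attacks that the opponent could never have carried out.

A learner in multi-objective preference fine-tuning (PFT) is in a similar position. Zhang et al. (2026) score a policy against an adversary who chooses a criterion for every prompt and a comparator from a convex class $\Pi$. The comparator pays a KL penalty for moving away from a reference policy. A policy with the best score is a MaxEntBW.

Their algorithm, PROSPER, avoids training the comparator by substituting the Gibbs distribution that minimizes the penalized score. This distribution is the minimizer over *all* policies, and it need not belong to $\Pi$. PROSPER therefore guards against comparators that the definition excludes.

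With one criterion the substitution is avoidable, because finding the best comparator in $\Pi$ is a convex problem. With several criteria, the adversary's two choices interact and convexity is lost. This raises our question: *how close to the MaxEntBW of a convex class can an efficient algorithm get?*

***With many criteria, the best worst-case guarantee is exactly what the Gibbs relaxation already provides, and it can be far below the optimum.*** For example, take $\beta=0.1$ and a class with optimal value $0.9$. Value about $0.26$ is efficiently attainable, and guaranteeing more is NP-hard. We make three contributions.

**1. We find the value that PROSPER guarantees.** For convex classes containing the reference policy, exact PROSPER approaches value at least $s_\beta(V^\star)$, where $V^\star$ is the optimum and $s_\beta$ is an explicit curve (Theorem 3.2).

**2. We prove that improving this curve is NP-hard.** With $O(\delta^{-2})$ criteria the lower bound matches to within $\delta$. With two criteria it matches the order of the additive loss (Theorem 4.2). The hard instances have zero regression error and constant concentrability. They also show that the convergence theorem of Zhang et al. needs an additional hypothesis (Corollary 4.3).

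**3. We show that regularization can create the difficulty.** For mixtures of deterministic policies with a classification oracle, the problem is tractable at $\beta=0$. At every fixed $\beta>0$, beating our bounds requires exponentially many calls (Theorem 5.1).

## 2 Related Work

**Game-Theoretic Preference Learning.** Dudík et al. (2015) compute single-criterion von Neumann Winners over a policy class using a classification oracle, with both players restricted to the class. Munos et al. (2024) and Swamy et al. (2024) develop this game for PFT. Bhatia et al. (2020) introduce the Blackwell Winner, without prompts or regularization, and show that it solves a convex program.

The closest work is Zhang et al. (2026), whose definition and algorithm we study. Gupta et al. (2025) also eliminate a regularized comparator in closed form, under the explicit assumption that it ranges over all policies. We know of no earlier approximation guarantee or computational lower bound for MaxEntBWs with a restricted comparator.

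**Hardness of Nonconvex Adversaries.** Norm maximization over polytopes is NP-hard, even approximately (Bodlaender et al., 1990; Brieden, 2002). So is computing a player's minmax value against two opponents who cannot correlate (Borgs et al., 2010). These results suggest that evaluating our adversary is hard. They do not say what value a learner can secure without evaluating it, which is the quantity we determine.

**Borrowed Techniques.** The upper bound uses Landau's (1953) inequality for tournament scores and a standard majorization argument. The reduction combines the PCP theorem (Arora and Safra, 1998; Arora et al., 1998), the relaxation of Sherali and Adams (1990), and leftover hashing (Impagliazzo et al., 1989). Conditioning local distributions is familiar from correlation rounding (Barak et al., 2011). Our passage from search to decision is the pruning argument of Selman (1979), in a list form related to Ogihara (1995). Appendix C.3 compares mirror descent with one of its own earlier iterates, as in Shamir and Zhang (2013).

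## 3 Threats and Executions: Two Objectives for Multi-Objective PFT

### 3.1 Preliminaries

**Notation.** Prompts are uniform on a finite set $\mathcal X$, and responses lie in a finite set $\mathcal Y$. For each criterion $k\in[m]$, the judge gives probabilities satisfying
$$P^k(y\succ y'\mid x)+P^k(y'\succ y\mid x)=1.$$
We extend $P^k$ bilinearly to distributions and identify a response with its point mass. Throughout, $\Pi\subseteq\Delta(\mathcal Y)^{\mathcal X}$ is convex and compact, and it contains a reference policy $\pi_{\rm ref}$ of full support. Logarithms are natural, and $\mathrm{TV}$ is total variation distance.

**MaxEntBW.** The value of a policy $\pi$ is
$$V(\pi)=\min_{\pi'\in\Pi}\mathbb E_x\Big[\min_kP^k(\pi(x)\succ\pi'(x)\mid x)+\beta\,\mathrm{KL}(\pi'(x)\|\pi_{\rm ref}(x))\Big]\in[0,1].$$
A MaxEntBW $\pi^\star$ maximizes $V$ over $\Pi$. This is Definition 3.1 of Zhang et al., with the minimization over prompt-dependent criterion weights carried out. We write $V^\star=V(\pi^\star)$. The concentrability coefficient is $C=\max_{x,y}\pi^\star(y\mid x)/\pi_{\rm ref}(y\mid x)$.

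**Gibbs Relaxation.** Define
$$F_x^k(\mu)=-\beta\log\mathbb E_{y'\sim\pi_{\rm ref}(x)}e^{-P^k(\mu\succ y'\mid x)/\beta},\qquad F_x=\min_kF_x^k,\qquad U(\pi)=\mathbb E_xF_x(\pi(x)).$$
By the Gibbs variational principle, $U$ is the value against an unrestricted comparator. Hence $U$ is concave and $U\le V$.

**Exact PROSPER.** Start at $\pi_0=\pi_{\rm ref}$ and update
$$\pi_{t+1}(y\mid x)\propto\pi_t(y\mid x)\,e^{\eta g_t(x,y)}.\tag{1}$$
Here $g_t(x,\cdot)\in[0,1]^{\mathcal Y}$ is the gradient at $\pi_t(x)$ of a minimizing $F_x^k$, with ties broken arbitrarily. If these iterates lie in $\Pi$, they are the unique zero-loss solutions of PROSPER's population regressions. Assumption 4.1 of Zhang et al. then holds with regression error $\epsilon=0$.

**Polyhedral Classes.** A set is *polyhedral* if it is presented as a linear image of a polytope given by linear inequalities, with all data rational. The convex hull of finitely many such sets has such a presentation of polynomial size (Balas, 1998).

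### 3.2 The Approximation Curve

**Definition 3.1.** For $\beta>0$ and $\lambda,c\in[0,1]$, let
$$f_{\lambda,c}(u)=\lambda\mathbf 1\{u>1-c\}+(1-\lambda)u,\qquad S(\lambda,c)=-\beta\log\int_0^1e^{-f_{\lambda,c}(u)/\beta}\,du.$$
The *approximation curve* and the *worst-case loss* are
$$s_\beta(c)=\max_{\lambda\in[0,1]}S(\lambda,c),\qquad \rho(\beta)=\max_{c\in[0,1]}\big(c-s_\beta(c)\big).$$

To interpret this, rank the reference responses from best ($u=0$) to worst ($u=1$). The reference policy beats the response at position $u$ with probability $u$. A response inserted at position $1-c$ beats it when $u>1-c$. The curve is the regularized value of the best mixture of the two.

**Theorem 3.2.** *For every $\beta>0$ and any number of criteria, $\max_{\pi\in\Pi}U(\pi)\ge s_\beta(V^\star)$. Moreover, both the average and the best of the exact iterates $\pi_0,\dots,\pi_{T-1}$ satisfy*
$$V(\hat\pi)\ \ge\ s_\beta(V^\star)-\frac{\log C}{\eta T}-\frac\eta8 .$$

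For polyhedral classes the curve is attainable even when the iterates leave $\Pi$. Maximizing $U$ over $\Pi$ is a convex program, so it can be solved to any fixed accuracy in polynomial time (Grötschel et al., 1988).

Appendix A proves the theorem and the estimates
$$\rho(\beta)\le\frac1{8\beta},\qquad \lim_{\beta\to\infty}8\beta\rho(\beta)=1,\qquad \rho(\beta)\ge1-\beta\log\frac{e^2}{\beta}\quad(\beta\le1).\tag{2}$$

## 4 Hiding the Comparator: Improving the Curve Is NP-Hard

Our instances use one fixed judge at every prompt, so all of their difficulty lies in the class. There are three steps.

**Key Step #1: Each Threat Has Its Own Reply.** We design a judge with $K$ families of comparators, or threats, and $K$ special responses. The $j$th special response has win rate at least $c$ against the $j$th family under every criterion. Against a randomly chosen family, no policy has value much above $s_\beta(c)$. To do better, the learner must know which family the class contains.

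**Key Step #2: A Linear Program Can Conceal a Threat.** To execute a threat, the comparator must favor some label in $\mathbb Z_L$ at each prompt. Any label will do, because the adversary can then choose the matching criterion. The next lemma makes it hard to tell whether this is possible.

**Lemma 4.1.** *Fix $L\ge2$ and $\delta>0$. From a CNF formula $\psi$, one can construct in polynomial time a finite set $\mathcal X$ and a polyhedral set $Q\subseteq\Delta(\mathbb Z_L)^{\mathcal X}$ such that:*

1. *If $\psi$ is satisfiable, there is $\kappa:\mathcal X\to\mathbb Z_L$ such that $Q$ contains the deterministic map $x\mapsto\kappa(x)+r$ for every $r\in\mathbb Z_L$.*
2. *Otherwise, every $p\in Q$ satisfies $\mathbb E_x\mathrm{TV}(p(x),\mathrm{Unif})\le\delta$.*

**Key Step #3: A Good Policy Eliminates a Formula.** We attach one formula to each threat. If exactly one formula is satisfiable, any policy above the curve must defend unusually well against the corresponding threat. We can therefore discard the formula whose threat it defends against least. Repeating this step decides satisfiability.

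### 4.1 Hardness Guarantee

Our lower bounds apply in two settings.

- **Many criteria.** Here $c\in[0,1]$ is arbitrary and $s=s_\beta(c)$. There are $O(\delta^{-2})$ criteria, each a transitive ranking with ties.
- **Two criteria.** Here $m=2$, $c=\frac23$, and $s=\frac23-\beta\log\cosh\frac1{6\beta}$.

**Theorem 4.2.** *Fix $\beta>0$, $\delta\in(0,1)$, and either setting. There are a fixed response set and a fixed prompt-independent judge, with uniform $\pi_{\rm ref}$, for which the following holds.*

*Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm, given a polyhedral class with $V^\star\ge c-\delta$, always outputs a policy with $V(\hat\pi)>s+\delta$. The output need not belong to $\Pi$.*

*For every $\eta_0>0$ there is a $T_0$, independent of the class, such that the hard classes contain the exact iterates $\pi_0,\dots,\pi_T$ whenever $T\ge T_0$ and $\eta=\eta_0/\sqrt T$.*

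Thus hardness persists with $\epsilon=0$ and $C\le|\mathcal Y|$, a constant. When the number of criteria is unrestricted and $\mathrm P\ne\mathrm{NP}$, the infimum of the additive errors achievable in polynomial time is exactly $\rho(\beta)$. For two criteria it is $\Theta(\min\{1,1/\beta\})$.

The construction also has an unconditional consequence for PROSPER.

**Corollary 4.3.** *For all $\beta,\delta>0$ there is an instance with one prompt, two criteria, a uniform reference, and a polyhedral class with the following property. For every $\eta_0>0$ and all sufficiently large $T$, the exact iterates with $\eta=\eta_0/\sqrt T$ lie in $\Pi$ and satisfy*
$$V^\star-V(\pi_t)\ge\beta\log\cosh\tfrac1{6\beta}-\delta\qquad(0\le t\le T).$$

Theorem 4.2 of Zhang et al. asserts a gap of $O(T^{-1/2}+\sqrt{C\epsilon})$, so it does not hold for $V$ over general convex classes. Their argument concerns $U$. To pass from $U$ to $V$, let $\Gamma(x)$ be the Gibbs comparator against $\pi^\star(x)$ under a criterion minimizing $F_x^k$. The Gibbs identity gives
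$$V^\star-U(\pi^\star)\le\beta\min_{\pi'\in\Pi}\mathbb E_x\mathrm{KL}(\pi'(x)\|\Gamma(x)).$$
Adding this term converts a suboptimality bound for $U$ into one for $V$. It vanishes when $\Gamma\in\Pi$.

## 5 With a Classification Oracle, Regularization Creates the Difficulty

We now use the model of Dudík et al. (2015). The class is $\Pi=\operatorname{conv}\mathcal H$ for a set $\mathcal H$ of deterministic policies. The algorithm knows the judge and the reference. It accesses $\mathcal H$ only through an oracle that takes rewards $\ell_x:\mathcal Y\to\mathbb R$ and returns some maximizer of $\ell(h)=\sum_x\ell_x(h(x))$.

At $\beta=0$ this model is tractable for any number of criteria. The comparator minimizes a concave function, so some $h\in\mathcal H$ is optimal. One call with
$$\ell_x(y)=-\min_kP^k(\pi(x)\succ y\mid x)$$
finds it, and so gives both $V(\pi)$ and a supergradient. The equivalence of optimization and separation then lets us maximize $V$ with polynomially many calls (Grötschel et al., 1988).

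For $\beta>0$, the same equivalence lets us maximize $U$ and attain the curve. But the best comparator in $\Pi$ may now be a mixture, and the oracle cannot find it efficiently.

**Theorem 5.1.** *Fix $\beta>0$, $\delta\in(0,1)$, and either setting of Section 4.1. There are a fixed response set, a fixed prompt-independent judge, and $b_0>0$ such that the following holds for all large $n$.*

*For every randomized algorithm making at most $e^{b_0n}$ oracle calls, there are a class $\operatorname{conv}\mathcal H$ on $n$ prompts, containing the uniform reference, and a valid oracle for which*
$$V^\star\ge c-\delta\qquad\text{and}\qquad\mathbb E\,V(\hat\pi)\le s+\delta .$$
*The output need not belong to the class.*

The response set grows as $\beta$ decreases, so this is consistent with tractability at $\beta=0$. The proof is in Appendix D.

## 6 Conclusion

Over convex policy classes, PROSPER is an approximation algorithm for the MaxEntBW. With many criteria, its worst-case curve is optimal unless $\mathrm P=\mathrm{NP}$. A better guarantee requires further structure, such as a class that contains the Gibbs comparator. Our hard classes are constructed for the proof, and we make no claim about particular neural architectures. The exact curve for a fixed number $m\ge2$ of criteria remains open.

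## A Detailed Proofs for Section 3

### A.1 Mixing with the Reference

**Lemma A.1.** *If $P^k(\mu\succ\pi_{\rm ref}(x)\mid x)\ge c$, then $F_x^k(\lambda\mu+(1-\lambda)\pi_{\rm ref}(x))\ge S(\lambda,c)$.*

*Proof.* Suppress $x$ and $k$, and take expectations over $y'\sim\pi_{\rm ref}$. Let $A\subseteq\mathcal Y$ have reference mass $\theta$. Since $0\le P\le1$,
$$\mathbb E[\mathbf 1_A(y')P(\mu\succ y')]\ge(\theta-1+c)_+ .$$
Pairing $(y,y')$ with $(y',y)$ gives Landau's inequality
$$\mathbb E[\mathbf 1_A(y')P(\pi_{\rm ref}\succ y')]\ge\sum_{y,y'\in A}\pi_{\rm ref}(y)\pi_{\rm ref}(y')P(y\succ y')=\theta^2/2 .$$
So $W=P(\lambda\mu+(1-\lambda)\pi_{\rm ref}\succ y')$ satisfies $\mathbb E[\mathbf 1_AW]\ge\int_0^\theta f_{\lambda,c}$. Taking $A=\{W<z\}$ yields
$$\mathbb E(z-W)_+\le\int_0^\theta(z-f_{\lambda,c})\le\int_0^1(z-f_{\lambda,c})_+ .$$
For $w\ge0$ we have $e^{-w/\beta}=\beta^{-2}\int_0^\infty(z-w)_+e^{-z/\beta}dz$. Integrating the last display against $\beta^{-2}e^{-z/\beta}dz$ gives $\mathbb Ee^{-W/\beta}\le\int_0^1e^{-f_{\lambda,c}/\beta}$. ∎

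**Lemma A.2.** *For each $\lambda$, the function $S(\lambda,\cdot)$ is nondecreasing and convex.*

*Proof.* The integral defining $S$ has $c$-derivative $-(1-e^{-\lambda/\beta})e^{-(1-\lambda)(1-c)/\beta}$. It is therefore nonincreasing and concave in $c$. Compose it with the decreasing convex function $-\beta\log$. ∎

### A.2 Proof of Theorem 3.2

Let $c_x=\min_kP^k(\pi^\star(x)\succ\pi_{\rm ref}(x)\mid x)$. Since $\pi_{\rm ref}$ is an admissible comparator, $\mathbb E_xc_x\ge V^\star$. Choose $\lambda$ attaining $s_\beta(V^\star)$, and put $\pi^\circ=\lambda\pi^\star+(1-\lambda)\pi_{\rm ref}\in\Pi$. The two lemmas give
$$U(\pi^\circ)\ge\mathbb E_xS(\lambda,c_x)\ge S(\lambda,\mathbb E_xc_x)\ge s_\beta(V^\star).$$

For the iterates, fix $x$ and write $\mu_t=\pi_t(x)$. The vector $g_t$ is a supergradient of $F_x$ at $\mu_t$ with entries in $[0,1]$. By Hoeffding's lemma, every $\mu$ satisfies
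$$\begin{aligned}\mathrm{KL}(\mu\|\mu_{t+1})-\mathrm{KL}(\mu\|\mu_t)&=-\eta\langle g_t,\mu\rangle+\log\mathbb E_{\mu_t}e^{\eta g_t}\\&\le-\eta\big(F_x(\mu)-F_x(\mu_t)\big)+\eta^2/8.\end{aligned}\tag{3}$$
Take $\mu=\pi^\circ(x)$, for which $\mathrm{KL}(\mu\|\mu_0)\le\log C$. Summing over $t$ and averaging over $x$ gives
$$\frac1T\sum_{t<T}U(\pi_t)\ge U(\pi^\circ)-\frac{\log C}{\eta T}-\frac\eta8 .$$
Concavity of $U$ and the inequality $V\ge U$ finish the proof. ∎

### A.3 Proof of (2)

Hoeffding's lemma gives $S(1,c)\ge c-1/(8\beta)$, which is the first estimate.

For the second, fix $c>1/2$. The function $S(\cdot,c)$ is concave, and its derivative at $\lambda=1$ tends to $c-1/2>0$ as $\beta\to\infty$. So for large $\beta$,
$$s_\beta(c)=-\beta\log(1-c+ce^{-1/\beta})=c-\frac{c(1-c)}{2\beta}+O(\beta^{-2}).$$
Letting $c\downarrow1/2$ gives the limit.

For the third, take $c=1-\beta$. Then $f_{\lambda,c}\le\beta$ on $[0,\beta]$, so the integral is at least $\beta/e$. Hence $s_\beta(c)\le\beta\log(e/\beta)$. ∎

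## B The Hard Judges

From here on we allow errors that are absolute constant multiples of $\delta$. Rescaling $\delta$ gives the stated results.

### B.1 Construction

For integers $K,L\ge2$ and $R\ge1$, let
$$B=\mathbb Z_L^K\times[R],\qquad O=\{o_1,\dots,o_K\},\qquad\mathcal Y=B\cup O.$$
The reference is uniform on $\mathcal Y$. The judge ignores the prompt and the $[R]$ coordinate.

Let $\nu$ be uniform on $B$, and let $\nu_{j,r}$ be uniform on the slice $\{y\in B:y_j=r\}$. Given $q\in\Delta(\mathbb Z_L)$ and criteria $k(j,r)$ for $j\in[K]$ and $r\in\mathbb Z_L$, define
$$a_{j,r}=\sum_{u\in\mathbb Z_L}q(u)\nu_{j,u+r},\qquad J_j(\mu)=\frac1L\sum_{r\in\mathbb Z_L}P^{k(j,r)}(\mu\succ a_{j,r})+\beta\,\mathrm{KL}(q\|\mathrm{Unif}).$$

**Definition B.1.** These data form a *$(c,s)$-gadget* if:

- **(G1)** $P^k(o_j\succ\nu_{j,r})\ge c$ for all $j,k,r$. In particular, $P^k(o_j\succ\nu)\ge c$.
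- **(G2)** $\frac1K\sum_jJ_j(y)\le s$ for every $y\in\mathcal Y$.
- **(G3)** Some group $G$ of permutations of $\mathcal Y$ preserves $O$ and, by relabeling responses, permutes the criteria transitively. Every $G$-invariant $\mu\in\Delta(B)$ satisfies $P^k(o_j\succ\mu)\ge c$ for all $j,k$.

**Lemma B.2.** *If $c\in[0,1]$ is a multiple of $1/L$, there is a $(c,s_\beta(c)+1/L)$-gadget with $L^2$ transitive criteria, for every $R$.*

*Proof.* Take $K=L$, index the criteria by pairs $(j,r)$, and set $k(j,r)=(j,r)$. Criterion $(j,r)$ assigns the positions
$$y\in B\mapsto\frac{((y_j-r)\bmod L)+1/2}{L},\qquad o_j\mapsto0,\qquad o_i\mapsto1-c\quad(i\ne j).$$
The smaller position wins, and equal positions tie.

For (G1), $o_j$ beats all of $B$ under a criterion $(j,r')$. Under $(i,r')$ with $i\ne j$, the coordinate $y_i$ is uniform under $\nu_{j,r}$, so $o_j$ wins with probability $c$.

For (G2), let $\lambda^*$ maximize $S(\cdot,c)$, and let $p\propto e^{-f_{\lambda^*,c}/\beta}$ be a density on $[0,1]$. The derivative of $S(\cdot,c)$ at $\lambda^*$ is $\int p\,(f_{1,c}-f_{0,c})$. First-order optimality gives, for every $\lambda\in[0,1]$,
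$$\int pf_{\lambda,c}+\beta\int p\log p\ \le\ \int pf_{\lambda^*,c}+\beta\int p\log p=s_\beta(c).\tag{4}$$
Set $q(u)=\int_{u/L}^{(u+1)/L}p$ for $0\le u<L$. By Jensen's inequality, $\mathrm{KL}(q\|\mathrm{Unif})\le\int p\log p$.

A fixed $y\in B$ occupies each of the $L$ positions once as $r$ varies. Its average win rate in $J_j$ is therefore
$$\sum_uq(u)\frac{u+1/2}{L}\le\int pf_{0,c}+\frac1{2L}.$$
For $o_i$, the win rate is $\int pf_{1,c}$ when $j\ne i$, and $1$ when $j=i$. Averaging over $j$ and applying (4) with $\lambda=0$ and $\lambda=1$ proves (G2).

For (G3), use the group generated by translations of $\mathbb Z_L^K$ and simultaneous permutations of the $K$ coordinates and the responses $o_j$. It is transitive on criteria. An invariant distribution on $B$ has uniform marginal on $\mathbb Z_L^K$, so the judge treats it as $\nu$. ∎

For general $c$, take $L=\lceil1/\delta\rceil$ and round $c$ down to a multiple of $1/L$. Since $s_\beta$ is nondecreasing, this gives the many-criteria parameters to within $\delta$.

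**Lemma B.3.** *There is a $\big(\frac23,\frac23-\beta\log\cosh\frac1{6\beta}\big)$-gadget with two criteria, for every $R$.*

*Proof.* Take $K=L=2$, criteria $k\in\mathbb Z_2$, and $k(j,r)=r$. All comparisons within $B$ or within $O$ are ties. For $y\in B$, set
$$P^k(o_i\succ y)=\tfrac23-\tfrac13(-1)^{y_{3-i}-k}.$$
The coordinate $y_{3-j}$ is uniform under $\nu_{j,r}$, which gives (G1).

Choose $q(0)-q(1)=\theta=\tanh\frac1{6\beta}$. The win rate averaged over $j$ and $r$ is $\frac12$ for $y\in B$, and $\frac23-\frac\theta6\ge\frac12$ for $y\in O$. Also
$$-\tfrac\theta6+\beta\,\mathrm{KL}(q\|\mathrm{Unif})=-\beta\log\cosh\tfrac1{6\beta},$$
which gives (G2).

For (G3), use translation by $(1,1)$ and the simultaneous swap of the two coordinates and of $o_1,o_2$. The translation exchanges the criteria, and the swap preserves each. Under an invariant distribution on $B$, each coordinate is uniform. ∎

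### B.2 Two Facts Used by Both Lower Bounds

Fix a gadget. Choose $R$ so that $2\beta e^{1/\beta}R^{-1/2}\le\delta$ and $mR^{-1/4}\le\delta$. Since $K\le L^K$, we have $\pi_{\rm ref}(O)\le1/R$ and $\beta\log(|\mathcal Y|/|B|)\le\beta/R\le\delta$.

First, rare responses are expensive for the comparator. If $\pi_{\rm ref}(A)\le2R^{-1/2}$, the variational formula for KL gives
$$\beta\,\mathrm{KL}(\mu\|\pi_{\rm ref})\ge\mu(A)-\beta\log\mathbb E_{\pi_{\rm ref}}e^{\mathbf 1_A/\beta}\ge\mu(A)-\delta.\tag{5}$$

Second, say that $\Pi$ *executes threat $j$* if, for some $\kappa:\mathcal X\to\mathbb Z_L$, it contains $x\mapsto\nu_{j,\kappa(x)+r}$ for every $r$.

**Lemma B.4.** *If $\Pi$ executes threat $j$, then every policy $\pi$, in $\Pi$ or not, satisfies $V(\pi)\le\mathbb E_xJ_j(\pi(x))+\delta$.*

*Proof.* By convexity, $\Pi$ contains $x\mapsto a_{j,\kappa(x)+r}$. Its KL divergence from the reference at each prompt is $\mathrm{KL}(q\|\mathrm{Unif})+\log(|\mathcal Y|/|B|)$. Bound $V(\pi)$ using this comparator and the criterion $k(j,\kappa(x)+r)$, and then average over $r$. ∎

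## C Detailed Proofs for Section 4

We prove Lemma 4.1, give the reduction, and then check PROSPER's regression assumption.

### C.1 Proof of Lemma 4.1

The PCP theorem provides an absolute $\alpha>0$ and a polynomial-time map from $\psi$ to a formula $\psi'$ with three literals per clause. If $\psi$ is satisfiable, so is $\psi'$. Otherwise every assignment violates at least an $\alpha$ fraction of the clauses of $\psi'$. Choose a constant $d$ with $L(1-\alpha/3)^d\le\delta^2$.

Consider the following linear program of polynomial size. For each set $I$ of at most $d+3$ variables, it has a distribution $\omega_I$ on $\{0,1\}^I$. These distributions have consistent marginals. Each $\omega_I$ is supported on assignments satisfying all clauses whose variables lie in $I$.

A prompt is a tuple $x=(v_1,\dots,v_d,h)$. Each $v_i$ ranges over the occurrences of variables in $\psi'$, and $h$ ranges over all functions $\{0,1\}^d\to\mathbb Z_L$. There are polynomially many prompts. Let $p_\omega(x)$ be the law of $h(z_{v_1},\dots,z_{v_d})$ for $z\sim\omega_{\{v_1,\dots,v_d\}}$. It is linear in $\omega$.

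Let $Q$ be the convex hull of the everywhere-uniform map and all shifts, by $r\in\mathbb Z_L$, of maps $p_\omega$ with $\omega$ feasible. A satisfying assignment gives a feasible solution consisting of point masses, which proves part 1.

Now suppose $\psi$ is unsatisfiable and $\omega$ is feasible. Fix $I$ with $|I|<d$ and $z$ in the support of $\omega_I$. Assign each variable $v$ its more likely value under $\omega_{I\cup\{v\}}$ conditioned on $z$. Let $e_v(z)\le1/2$ be the conditional probability of the other value.

This assignment violates at least an $\alpha$ fraction of clauses. For each violated clause, the conditional local distribution satisfies the clause with probability one. By a union bound, the values $e_v(z)$ over its three occurrences sum to at least $1$. Hence $\mathbb E_ve_v(z)\ge\alpha/3$ for a uniformly random occurrence $v$.

Since $e^2+(1-e)^2\le1-e$ for $e\in[0,1/2]$,
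$$\mathbb E_v\|\omega_{I\cup\{v\}}\|_2^2\le\sum_z\omega_I(z)^2\big(1-\mathbb E_ve_v(z)\big)\le(1-\alpha/3)\|\omega_I\|_2^2 .$$
Iterating from $I=\emptyset$ gives $\mathbb E\|\omega_{\{v_1,\dots,v_d\}}\|_2^2\le(1-\alpha/3)^d$.

The values of a random $h$ are independent and uniform, so
$$\mathbb E_h\|p_\omega(x)-\mathrm{Unif}\|_2^2=(1-1/L)\,\|\omega_{\{v_1,\dots,v_d\}}\|_2^2 .$$
Cauchy–Schwarz now gives $\mathbb E_x\mathrm{TV}(p_\omega(x),\mathrm{Unif})\le\frac12\sqrt{L(1-\alpha/3)^d}\le\delta$. Shifts and convex combinations preserve this bound, which proves part 2. ∎

### C.2 The Reduction

Define the concave functions and the polytope
$$\phi_j(\mu)=\min_kP^k(o_j\succ\mu)+\mu(O),\qquad \mathcal S=\{\mu\in\Delta(\mathcal Y):\phi_j(\mu)\ge c-\delta\text{ for all }j\},$$
where we take $\delta$ rational. By (G3), every $G$-invariant $\mu$ has
$$\phi_j(\mu)\ge c\,\mu(B)+\mu(O)\ge c.\tag{6}$$
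So $\mathcal S$ contains the reference distribution. It also contains each $o_j$.

Given formulas $\psi_1,\dots,\psi_K$, apply Lemma 4.1 to obtain $Q_1,\dots,Q_K$. Let $\mathcal X$ be the product of their prompt sets, with $Q_j$ depending only on the $j$th factor. Put
$$\Pi_j=\Big\{x\mapsto\sum_rp(r\mid x)\nu_{j,r}:p\in Q_j\Big\},\qquad\Pi=\operatorname{conv}\big(\mathcal S^{\mathcal X}\cup\Pi_1\cup\dots\cup\Pi_K\big).$$
This polyhedral class has polynomial size. It executes threat $j$ whenever $\psi_j$ is satisfiable.

**Lemma C.1.** *If $\psi_i$ is unsatisfiable for all $i\ne j$, then $V^\star\ge V(o_j)\ge c-2\delta$, where $o_j$ denotes the constant policy.*

*Proof.* We claim that $\mathbb E_x\phi_j(\pi'(x))\ge c-\delta$ for all $\pi'\in\Pi$. By concavity it suffices to check the generating sets.

- On $\mathcal S^{\mathcal X}$, the claim holds by definition.
- On $\Pi_j$, it follows from (G1).
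- On $\Pi_i$ with $i\ne j$, Lemma 4.1 gives $\mathbb E_x\mathrm{TV}(\pi'(x),\nu)\le\delta$, and the claim follows from (G1) applied to $\nu$.

Now apply (5) with $A=O$. ∎

Suppose a polynomial-time algorithm returns a policy with value above $s+2\delta$ whenever $V^\star\ge c-2\delta$. We use it to discard one of $\psi_1,\dots,\psi_K$ without changing whether any of them is satisfiable.

Run it on $\Pi$ for its allotted time. If it returns no policy, Lemma C.1 shows that at least two formulas are satisfiable, and we may discard any one.

Otherwise let $\hat\pi$ be its output. By (G2), some $j$ has $\mathbb E_xJ_j(\hat\pi(x))\le s$. Using fixed rational approximations to the constants $J_j(y)$, find a $j$ for which this quantity is at most $s+\delta$. If $\psi_j$ were the only satisfiable formula, Lemma C.1 would give $V^\star\ge c-2\delta$, while Lemma B.4 would give $V(\hat\pi)\le s+2\delta$. This contradicts the guarantee, so we may discard $\psi_j$.

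To decide satisfiability of an input formula, maintain a list of fewer than $K$ restrictions of it, starting with the formula itself. Substitute both values of the next variable in every member. Then apply the discarding procedure to $K$ members at a time until fewer than $K$ remain. The list contains a satisfiable member exactly when the input is satisfiable. Once all variables are assigned, evaluate the members directly. This takes polynomial time, so $\mathrm P=\mathrm{NP}$.

### C.3 PROSPER Stays in the Class

Fix a prompt, write $\mu_t=\pi_t(x)$, and drop $x$ from $F_x$ and $F_x^k$. Let $\bar\mu$ be the average of $\mu$ over $G$, and define the continuous function
$$D(\mu)=\max_{k,y}\big|P^k(\mu\succ y)-P^k(\bar\mu\succ y)\big| .$$
Since $\mu(O)=\bar\mu(O)$, inequality (6) shows that $D(\mu)\le\delta$ implies $\mu\in\mathcal S$. The next lemma therefore completes the proof of Theorem 4.2.

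**Lemma C.2.** *For every $\eta_0>0$ there is $T_0$ such that, if $T\ge T_0$ and $\eta=\eta_0/\sqrt T$, then $D(\mu_t)\le\delta$ for all $t\le T$, under any tie-breaking.*

*Proof.* The function $F$ is concave and $G$-invariant, so $F(\bar\mu)\ge F(\mu)$. Transitivity on criteria gives $F^k(\bar\mu)=F(\bar\mu)$ for all $k$. Let $F^*=\max_{\Delta(\mathcal Y)}F$.

*Maximizers have $D=0$.* Let $\mu$ be a maximizer, and put $Z^k=e^{-F^k/\beta}$. For each $\sigma\in G$,
$$Z^k(\sigma\mu)\le e^{-F^*/\beta}=Z^k(\bar\mu).$$
Jensen's inequality gives $Z^k(\bar\mu)\le\mathbb E_\sigma Z^k(\sigma\mu)$, so equality holds. The exponential is strictly convex and the reference has full support. Hence $P^k(\sigma\mu\succ y)$ is independent of $\sigma$ for every $k$ and $y$, and $D(\mu)=0$.

By compactness, there is $\xi>0$ such that $F(\mu)\ge F^*-\xi$ implies $D(\mu)\le\delta/2$. Call a time $t$ *good* if $F(\mu_t)\ge F^*-\xi$, and *bad* otherwise.

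*Bad times are few.* Summing (3) against a maximizer gives
$$\eta\sum_{t=0}^T\big(F^*-F(\mu_t)\big)\le\log|\mathcal Y|+\eta_0^2/4 .$$
So there are at most $\tau/\eta$ bad times, where $\tau=(\log|\mathcal Y|+\eta_0^2/4)/\xi$.

*After a good time.* Suppose $t_0$ is the last good time at or before $t$. Then $t-t_0\le\tau/\eta$, and $F(\mu_i)\le F(\mu_{t_0})$ for $t_0\le i<t$. Applying (3) with $\mu=\mu_{t_0}$ gives $\mathrm{KL}(\mu_{t_0}\|\mu_t)\le\tau\eta/8$.

*Before the first good time.* In this case $t\le\tau/\eta$. Summing over the orbits $E$ of $G$, define
$$\Phi_i=\mathrm{KL}(\bar\mu_i\|\mu_i)=\sum_E\mu_i(E)\,\mathrm{KL}\big(\mathrm{Unif}_E\,\|\,\mu_i(\cdot\mid E)\big).$$
We have $\Phi_0=0$ and $\mu_{i+1}(E)\le e^\eta\mu_i(E)$. The chain rule for KL, followed by (3) with $\mu=\bar\mu_i$, gives
$$\Phi_{i+1}\le e^\eta\,\mathrm{KL}(\bar\mu_i\|\mu_{i+1})\le e^\eta(\Phi_i+\eta^2/8).$$
Thus $\Phi_t\le te^{\eta t}\eta^2/8\le\tau e^\tau\eta/8$.

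In both cases, Pinsker's inequality places $\mu_t$ within $O(\sqrt\eta)$ of a distribution with $D\le\delta/2$. The constant does not depend on $t$ or $T$. Uniform continuity of $D$ finishes the proof. ∎

### C.4 Proof of Corollary 4.3

Use the gadget of Lemma B.3 with one prompt and $\Pi=\operatorname{conv}(\mathcal S\cup\{\nu_{1,0},\nu_{1,1}\})$. This class executes threat $1$. The proof of Lemma C.1 gives $V^\star\ge c-2\delta$.

Invariant distributions give equal mass to $o_1$ and $o_2$, so $J_1(\bar\mu)=J_2(\bar\mu)\le s$. By Lemmas B.4 and C.2, every iterate lies in $\Pi$ and satisfies
$$V(\mu_t)\le J_1(\mu_t)+\delta\le J_1(\bar\mu_t)+2\delta\le s+2\delta .\qquad∎$$

## D Detailed Proof for Section 5

### D.1 A Random Class

Fix a gadget and $R$ as in Appendix B, and let $\mathcal X=[n]$. Draw $j$ uniformly from $[K]$. Independently for each prompt $x$, draw:

- a uniform permutation $\sigma_x$ of $B$;
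- a uniform $\kappa(x)\in\mathbb Z_L$, and then a permutation $\sigma'_x$ of $B$, uniform subject to $\sigma'_x(b)_j=b_j+\kappa(x)$ for all $b\in B$.

For $b\in B$, define deterministic policies $h_b(x)=\sigma_x(b)$ and $h'_b(x)=\sigma'_x(b)$. Let $\mathcal H_0$ consist of the constant policies $o_i$ and all maps that differ from some $h_b$ on at most $\delta n$ prompts. Put
$$\mathcal H=\mathcal H_0\cup\{h'_b:b\in B\},\qquad\Pi=\operatorname{conv}\mathcal H.$$

The average of the $h_b$ is $\nu$, so $\pi_{\rm ref}\in\Pi$. The average of the $h'_b$ with $b_j=r$ is $x\mapsto\nu_{j,\kappa(x)+r}$, so $\Pi$ executes threat $j$. Each individual $h'_b$ is uniform on $B^{\mathcal X}$ and independent of $\mathcal H_0$.

### D.2 The Optimal Value Is High

Let $\mathcal E$ be the event that the empirical distributions of $(\sigma_x)_x$ and $(\sigma'_x)_x$ are each within total variation $\delta$ of their laws given $j$. These laws live on a fixed finite set, so $\Pr(\mathcal E)\to1$ as $n\to\infty$.

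**Lemma D.1.** *On $\mathcal E$, we have $V(o_j)\ge c-7\delta$.*

*Proof.* Call the policies $h_b$, $h'_b$ and $o_i$ *centers*. Write $\pi'\in\Pi$ as a mixture of members of $\mathcal H$, and replace each member by a center within distance $\delta n$. This gives $\tilde\pi=\sum_f\lambda_ff$ with $\mathbb E_x\mathrm{TV}(\pi'(x),\tilde\pi(x))\le\delta$.

Call a center $h_b$ or $h'_b$ *light* if its weight is at most $R^{-1/2}$. Let $\Lambda$ be the total weight of light centers.

*The remaining centers pay a KL penalty.* Let $A_x$ be the set of their responses at $x$. It consists of $O$ and at most $\sqrt R$ other responses, so $\pi_{\rm ref}(A_x)\le2R^{-1/2}$. Also $\tilde\pi(A_x\mid x)\ge1-\Lambda$. By (5),
$$\mathbb E_x\,\beta\,\mathrm{KL}(\pi'(x)\|\pi_{\rm ref})\ge1-\Lambda-2\delta.\tag{7}$$

*Light centers cannot exploit $o_j$.* Let $\Lambda'$ be the total weight of the light $h'_b$. Hold the weights fixed, and for a fresh draw $(\kappa,\sigma')$ define
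$$W_k(\sigma')=\sum_{b:\,h'_b\text{ light}}\lambda_{h'_b}P^k(o_j\succ\sigma'(b))\in[0,1].$$
Given $\kappa$, each $\sigma'(b)$ is uniform on a slice of coordinate $j$. So (G1) gives $\mathbb E[W_k\mid\kappa]\ge c\Lambda'$.

Still conditioning on $\kappa$, terms from different slices are independent. Terms from the same slice are sampled without replacement, so they have nonpositive covariance. Hence
$$\operatorname{Var}(W_k\mid\kappa)\le\sum_{b:\,h'_b\text{ light}}\lambda_{h'_b}^2\le R^{-1/2}.$$
It follows that $\mathbb E\min_kW_k\ge c\Lambda'-mR^{-1/4}\ge c\Lambda'-\delta$. On $\mathcal E$, we get $\mathbb E_x\min_kW_k(\sigma'_x)\ge c\Lambda'-2\delta$ simultaneously for all choices of weights.

The same argument applies to the light $h_b$, with $\nu$ in place of the slices. Adding the two bounds and passing from $\tilde\pi$ to $\pi'$ gives
$$\mathbb E_x\min_kP^k(o_j\succ\pi'(x))\ge c\Lambda-5\delta .$$
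Add (7) and use $c\Lambda+1-\Lambda\ge c$. ∎

### D.3 The Oracle Does Not Reveal the Threat

**Lemma D.2.** *Fix $\mathcal H_0$ and rewards $\ell$. If $h'$ is uniform on $B^{\mathcal X}$ and $n\ge1/\delta$, then*
$$\Pr\Big[\ell(h')>\max_{h\in\mathcal H_0}\ell(h)\Big]\le\exp\Big(-\frac{2\lfloor\delta n\rfloor^2}{n|B|^2}\Big).$$

*Proof.* Subtract constants so that each $\ell_x$ has mean zero on $B$. Put $M_x=\max_B\ell_x\ge0$. Then $-(|B|-1)M_x\le\ell_x\le M_x$ on $B$.

Let $I$ consist of $\lfloor\delta n\rfloor$ prompts with the largest $M_x$, and let $M=\min_{x\in I}M_x$. Change each $h_b$ on $I$ to a best response in $B$, and average over $b$. This shows that $\max_{\mathcal H_0}\ell\ge\sum_{x\in I}M_x$. If $M=0$, then $\ell(h')$ cannot exceed this sum.

If $M>0$, put $w_x=M/M_x$ on $I$ and $w_x=1$ elsewhere. The event $\ell(h')>\sum_IM_x$ implies
$$\sum_xw_x\ell_x(h'(x))\ge\ell(h')-\sum_{x\in I}(1-w_x)M_x>|I|M .$$
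The summands on the left are independent and centered, and each has range at most $|B|M$. Hoeffding's inequality gives the claim. ∎

### D.4 Proof of Theorem 5.1

Let the oracle return a fixed maximizer over $\mathcal H_0$ unless some $h'_b$ is strictly better, in which case it returns a maximizer over $\mathcal H$.

First run the algorithm with the oracle for $\mathcal H_0$ alone, and call its output $\hat\pi^0$. This run is independent of $j$ and of the $h'_b$. By Lemma B.4 and (G2), the value of $\hat\pi^0$ with respect to the full class satisfies
$$\mathbb E\,V(\hat\pi^0)\le s+\delta.$$

Take $b_0=\delta^2/|B|^2$. Apply Lemma D.2 to each of the at most $e^{b_0n}$ queries in this run and each $b\in B$. By a union bound, the run with the true oracle is identical with probability $1-o(1)$. Since $0\le V\le1$ and $\Pr(\mathcal E)\to1$,
$$\mathbb E[V(\hat\pi)\mid\mathcal E]\le s+2\delta$$
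for all large $n$. Some realization of the class in $\mathcal E$ therefore has $\mathbb E\,V(\hat\pi)\le s+2\delta$. By Lemma D.1, it also has $V^\star\ge c-7\delta$. ∎
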